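# Geometrically Decreasing Error Bounds for Convex and Nonconvex Programs by Random Averaging of Master Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many solutions of a mathematical program, one of them feasible, bound its optimal dual value from above through the Dantzig–Wolfe master problem. Column generation improves this bound, but may need exponentially many iterations. We show that the count becomes polynomial if the Lagrangian is minimized at suitably weighted random averages of the master's past dual solutions. The master is left unchanged, and no convexity is needed. Assume $r$ constraints, bounded data, exact Lagrangian minimization, and a Slater point. Then $O(r\log(2r\kappa/\epsilon))$ master problems and polynomially many Lagrangian minimizations determine the dual value to within $\epsilon$ with high probability, where $\kappa$ is a condition number. For integer data and basic master solutions, the exact dual value is reached without the Slater condition. A similar bound holds for Kelley's method on compact convex programs with a Slater point. No averaging rule can improve the exponent of our rate for column generation by more than a factor $O(\log 2r)$. We also find the best rate that averaging can achieve independently of the dimension, with its sharp constant.

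**Keywords:** error bounds, duality, column generation, cutting planes, dual price smoothing

## 1. Introduction

Let $X\subset\Re^n$, $f:\Re^n\to\Re$ and $g=(g_1,\dots,g_r):\Re^n\to\Re^r$ define the program

$$\text{minimize } f(x)\quad\text{subject to } x\in X,\ \ g(x)\le 0, \tag{1}$$

with optimal value $f^*$. Its Lagrangian, dual function and optimal dual value are

$$L(x,\mu)=f(x)+\mu'g(x),\qquad q(\mu)=\inf_{x\in X}L(x,\mu),\qquad q^*=\sup_{\mu\ge0}q(\mu).$$

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\hat y=(1,y)$.

From a feasible $x_F$ and a cheaper infeasible $x_I\in X$, Bertsekas [3] obtained the bound

$$q^*\le f(x_I)+\frac{\Gamma}{\Gamma+1}\big(f(x_F)-f(x_I)\big),\qquad \Gamma=\inf\{\gamma\ge0\mid g(x_I)\le-\gamma g(x_F)\}. \tag{2}$$

More generally, any finite $T\subset X$ containing $x_F$ gives $q^*\le U(T)$, where

$$U(T)=\max\{U\mid U\le L(x,\mu)\text{ for all }x\in T,\ \mu\ge0\}. \tag{3}$$

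This linear program is the dual form of the Dantzig–Wolfe *master problem* [9]. By linear programming duality, (2) is the case $T=\{x_F,x_I\}$. We study how quickly the bound can be driven to $q^*$ by adding points to $T$.

**Assumption 1.**

- (a) A feasible solution $x_F$ is given.
- (b) For each $\mu\ge0$, an oracle returns a minimizer $x(\mu)$ of $L(\cdot,\mu)$ over $X$. The values $f(x(\mu))$ and $g(x(\mu))$ are Borel functions of $\mu$.
- (c) $\|(f(x),g(x))\|\le G$ for all $x\in X$.

An *averaging method* starts with $T=\{x_F\}$ and $y_0=0$. In round $k=1,2,\dots$, it calls the oracle at finitely many points of $\mathrm{Conv}\{y_0,\dots,y_{k-1}\}$ and adds the answers, called *columns*, to $T$. It then computes an optimal solution $(U_k,y_k)$ of (3).

Ordinary column generation calls the oracle at $y_{k-1}$. The usual smoothing and in–out rules call it at other averages. To our knowledge, no polynomial iteration bound was known for any averaging method. We prove one for the following rule, which we state for vectors $y_k\in\Re^d$. For now $d=r$.

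**Random averaging rule.** Fix the number of rounds $K$, a failure probability $\beta\in(0,1)$, and $\theta\in(0,1/3]$. Put

$$b=\sqrt{2\ln(8K)},\qquad \eta=(8K)^{-(1+3\theta)^2},\qquad m=\Big\lceil\frac1\eta\max\Big\{4\log_2\frac{2K}\beta,\ 8(d+2)\log_2\frac{13}\eta\Big\}\Big\rceil .$$

Starting from the identity matrix $M_0$ of order $d+1$, give $y_k$ a weight $w_k$ by

$$w_k=\frac{\theta}{\sqrt{\hat y_k'M_k^{-1}\hat y_k}},\qquad M_{k+1}=M_k+w_k^2\,\hat y_k\hat y_k' . \tag{4}$$

In round $k$, draw $m$ new independent standard Gaussian vectors $\zeta=(\zeta_0,\dots,\zeta_{k-1})$. For each of them, call the oracle at

$$z_k(\zeta)=\frac{\sum_{l<k}\xi_lw_ly_l}{\sum_{l<k}\xi_lw_l},\qquad \xi_l=|2b+\zeta_l| . \tag{5}$$

The rule requires no knowledge of $G$ or of any bound on the multipliers. Its rate of convergence will be

$$\rho_d=(1+\theta^2)^{-1/(2d+2)}.$$

In all $O(\cdot)$ estimates we take $\theta=1/8$. Then $\rho_d\le e^{-1/(130(d+1))}$ and $m=O(K^2(d+\log(1/\beta)))$. Our main result is proved in Section 3.¹

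**Proposition 1.** *Let Assumption 1 hold, and use the random averaging rule with any choice among optimal master solutions. Put $B=\max_{k<K}\|\hat y_k\|$. With probability at least $1-\beta$, some average $\mu$ used in round $K$ satisfies*

$$q(\mu)\le q^*\le U_K\le q(\mu)+7KGB\,\rho_r^{\,K}. \tag{6}$$

*In particular, the following hold with the same probability.*

- *(a) Suppose that $\sigma=\min_j\{-g_j(x_F)\}>0$. Let $\kappa=G(1+2G/\sigma)$ and $0<\epsilon\le\kappa$. Then $K=O(r\log(2r\kappa/\epsilon))$ rounds give $U_K-q(\mu)\le\epsilon$.*
- *(b) Suppose that $f$ and $g$ are integer valued on $X$, that $G\ge1$, and that each $(U_k,y_k)$ is an extreme point of the feasible set of (3). Then $K=O(r^2\log(G+1))$ rounds give $U_K=q^*$. The Slater condition is not required.*

The idea is as follows. The averages (5) form a random cloud. A master solution satisfies the constraints generated at the sampled points, so it satisfies those generated at nearly all points of the cloud. The weight (4) is small enough that this remains true after the cloud moves toward $y_k$. The move therefore reduces the error in proportion to the weight added. On the other hand, the weight is large enough to multiply $\det M_k$ by $1+\theta^2$, which forces the total weight to grow geometrically.

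For convex programs the same rule can be used in the primal space, with $d=n$. Suppose that $x_F\in X$ and $g(x_F)<0$, and define

$$\phi(x)=\max_j\frac{g_j(x)}{-g_j(x_F)}. \tag{7}$$

Thus $\phi(x_I)$ is the constant $\Gamma$ of (2). A *cut oracle with bound $G$* for a convex function $\phi$ on a closed convex set $Y\subset\Re^d$ is a Borel map $a:Y\to\Re^{d+1}$ such that

$$a(z)'\hat z=\phi(z),\qquad a(z)'\hat y\le\phi(y),\qquad \|a(z)\|\le G,\qquad\forall\,y,z\in Y. \tag{8}$$

As in Kelley's method [12], let $y_0$ minimize $f$ over $X$. Let $y_k$ minimize $f$ over $X$ subject to all the cuts $a(z)'\hat y\le0$ obtained in the first $k$ rounds.

**Proposition 2.** *Let $X$ be convex and compact, let $f$ and the $g_j$ be convex, and let $x_F\in X$ satisfy $g(x_F)<0$. Use the random averaging rule with a cut oracle with bound $G$ for (7) on $X$. Put $B=\max_{x\in X}\|\hat x\|$. With probability at least $1-\beta$, some average $z$ used in round $K$ satisfies*

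$$\Gamma:=\max\{0,\phi(z)\}\le 7KGB\,\rho_n^{\,K}.$$

*The vector $\bar x=(z+\Gamma x_F)/(1+\Gamma)$ is then feasible, and*

$$f(\bar x)-f^*\le\frac{\Gamma}{\Gamma+1}\big(f(x_F)-f^*\big).$$

## 2. Relations to existing methods and bounds

Column generation is Kelley's method applied to the dual, and Kelley's method is exponential in the worst case [16, Section 3.3.2]. The general methods with good bounds obtain their trial points from a different problem. Level methods solve a quadratic program [14]. The methods of Vaidya [19] and of Bertsimas and Vempala [4] compute a center of a localization set. Those two methods need fewer oracle calls than ours. The point of Propositions 1 and 2 is that averages of the ordinary master solutions already suffice for a polynomial bound. For perfect matching, a polynomial cutting plane method that exploits the structure of that problem is given in [7].

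Averaging goes back to Veinott [20], who cuts on the segment from an interior point to the master solution. Wentges [21] uses the segment from the best multiplier found so far, Neame [15] uses a moving average, and Ben-Ameur and Neto [1] maintain one feasible and one infeasible point. See [18] for the use of these rules in practice. Each point (5) is the outcome of the smoothing recursion $z\leftarrow(1-\alpha_l)z+\alpha_ly_l$, with the random stepsizes $\alpha_l=\xi_lw_l/\sum_{i\le l}\xi_iw_i$.

Several ingredients of our analysis are familiar from other settings. They are constraint sampling [8], sampling of nearby subgradients [6], stability of a Gaussian perturbation under translation [10], and a volume argument for rank-one rescalings [11].

The following variant of the standard example for Kelley's method shows that the choice of averages matters. Let $r$ be a multiple of 32. Choose sets $A_1,\dots,A_N\subset\{1,\dots,r\}$ of size $r/8$ whose pairwise intersections have size at most $r/32$. By Hoeffding's inequality, a random set of this size conflicts with a given one with probability at most $e^{-r/256}$. A greedy choice therefore gives $N\ge e^{r/256}$. Let $\chi_k$ be the indicator vector of $A_k$, and let $(f,g)$ take the values

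$$(1,-\mathbf 1)\text{ at }x_F,\qquad (0,\tfrac18\mathbf 1)\text{ at }x_I,\qquad (0,\tfrac12\mathbf 1-\chi_k)\text{ at }x_k,\quad k=1,\dots,N.$$

Let $X$ consist of these points, and let $x(0)=x_I$. Then $q(0)=0$ and $q^*=1/9$, attained at $\mu=\frac8{9r}\mathbf 1$. As long as $x_k\notin T$, the vector $y_k=\frac{64}{9r}\chi_k$ is optimal for the master. At $ty_k$, $0<t\le1$, the oracle returns $x_k$, and $q(ty_k)<0$. So the best known multiplier remains $0$.

With these master solutions, any rule that searches only the segment from the best multiplier to the latest master solution keeps a gap of $1/9$ for $N$ rounds. This includes ordinary column generation and the rule of Wentges. Random averaging halves the gap in $O(r\log r)$ rounds, whichever master solutions are chosen.

The next proposition shows that the rate in (6) is close to the best possible, even if the number of oracle calls per round is unrestricted.

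**Proposition 3.** *For all $r,K\ge1$ there is a program satisfying Assumption 1, with $G=3$ and $g(x_F)<0$, on which every averaging method behaves as follows. All master solutions are unique and satisfy $\|\hat y_k\|\le K+1$, and every $\mu$ used in the first $K$ rounds satisfies*

$$q^*-q(\mu)\ge\tfrac12(3r)^{-K/r}.$$

**Proof:** Put $\lambda=(3r)^{-1/r}$ and $\delta=\lambda^K/(2rK)$. Since $\lambda<e^{-1/r}\le r/(r+1)$ and $\lambda^r<1/(r+1)$, we have $\lambda+\lambda^r<1$. Let $e_k$ be the unit coordinate vector of $\Re^r$ whose index is congruent to $k$ modulo $r$. Take $X=\{x_F,x_1,\dots,x_K\}$ with

$$f(x_F)=0,\quad g(x_F)=-\delta\mathbf 1,\qquad f(x_k)=-\lambda^k\lceil k/r\rceil,\quad g(x_k)=\lambda^ke_k-\delta\mathbf 1 .$$

Since $\lambda^r\le1/3$, we have $|f(x_k)|\le1$, so $G=3$ is valid. Also

$$L(x_k,\mu)=-\delta\mathbf 1'\mu-\ell_k(\mu),\qquad \ell_k(\mu)=\lambda^k\big(\lceil k/r\rceil-e_k'\mu\big).$$

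Let $p_0=0$ and $p_i=e_1+\dots+e_i$. Then

$$\ell_k(p_i)=\lambda^k\lceil(k-i)/r\rceil. \tag{9}$$

Suppose that $T=\{x_F,x_1,\dots,x_i\}$. The master minimizes $\delta\mathbf 1'\mu+v$ over $\mu\ge0$, where $v=\max\{0,\ell_1(\mu),\dots,\ell_i(\mu)\}$. We have $\mu\ge p_i-v\lambda^{-K}\mathbf 1$, so the objective is at least $\delta i+v/2$. It follows that $p_i$ is the unique solution. The case $i=K$ gives $q^*=-\delta K$.

Now let $\mu\in\mathrm{Conv}\{p_0,\dots,p_i\}$ with $i<K$. By (9), $\ell_{i+1}(\mu)\ge\lambda^{i+1}>0$. For $l\le i<k<K$ we have

$$\lceil(k+1-l)/r\rceil\le\lceil(k-l)/r\rceil+\lceil(k+1-r-l)/r\rceil,$$

and the last term is zero when $k+1\le r$. With the convention $\ell_j=0$ for $j\le0$, this gives

$$\ell_{k+1}(\mu)\le\lambda\ell_k(\mu)+\lambda^r\ell_{k+1-r}(\mu)<\max_{1\le j\le k}\ell_j(\mu).$$

Hence $x(\mu)\in\{x_1,\dots,x_{i+1}\}$.

By induction, after $k\le K$ rounds we have $T=\{x_F,x_1,\dots,x_i\}$ for some $i\le k$. Every $\mu$ used in the first $K$ rounds thus lies in $\mathrm{Conv}\{p_0,\dots,p_{K-1}\}$. There $q(\mu)\le-\lambda^K\le q^*-\lambda^K/2$. $\square$

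One may also ask for a bound that does not depend on the dimension. Consider the minimization of a convex function $\phi$ over a compact convex set $Y$ contained in a ball of radius $R$. Suppose that the cuts $y\mapsto a(z)'\hat y$ have gradients of norm at most $\Lambda$. Start from any $y_0\in Y$. Let $y_k$ minimize over $Y$ the maximum of the cuts obtained in the first $k$ rounds, and let $u_k\le\min_Y\phi$ be the minimum value.

In this setting the arithmetic mean is asymptotically optimal. Subgradients at running means are also used in [17]. Our proof rests on the classical estimates for triangular truncation [2, 13].

**Proposition 4.** *If round $k$ makes a single oracle call, at $\bar z_k=(y_0+\dots+y_{k-1})/k$, then*

$$\phi(\bar z_K)-u_K\le(\pi+o(1))\frac{\Lambda R}{\ln K},$$

*where the term $o(1)$ depends only on $K$. Conversely, there is an instance of dimension $K$, with a choice of cuts and master solutions, on which every averaging method has $\phi(z)-\min_Y\phi\ge(\pi-o(1))\Lambda R/\ln K$ at all points $z$ used in the first $K$ rounds.*

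**Proof:** Center the ball at the origin, and subtract a constant from $\phi$ so that $u_K=0$. Let $\ell_j$ be the cut at $\bar z_j$. Then $\ell_j(y_l)\le0$ for $j\le l\le K$, and so $\ell_j\le2\Lambda R$ on $Y$. Put $\Phi_0=0$ and $\Phi_j=j\phi(\bar z_j)$. Since $\ell_j\le\phi$ with equality at $\bar z_j$,

$$\sum_{l=i}^{j-1}\ell_j(y_l)\ge\Phi_j-\Phi_i,\qquad 0\le i<j\le K. \tag{10}$$

In particular, $\Phi_K-2\Lambda R(K-i)\le\Phi_i\le2\Lambda Ri$.

For an integer $1\le J\le K/2$, let $h_i=2/(2i-1)-1/J$ for $i=1,\dots,J$. These numbers are positive and decreasing, and their sum $H$ is at least $\ln(2J+1)-1$. Summation by parts in (10), together with $\ell_j(y_{j+i-1})\le0$, gives

$$\sum_{i=1}^Jh_i(\Phi_{j-i+1}-\Phi_{j-i})\le\nabla\ell_j'\sum_{i=1}^Jh_i(y_{j-i}-y_{j+i-1}),\qquad J\le j\le K-J. \tag{11}$$

The sum on the right is a convolution of the sequence $y_0,\dots,y_{K-1}$. Its Fourier multiplier has modulus

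$$\Big|\sum_{i=1}^J\Big(1-\frac{2i-1}{2J}\Big)\frac{4}{2i-1}\sin\frac{(2i-1)t}2\Big|.$$

This is at most $\pi$, because the sum is a Fejér mean of the square wave of amplitude $\pi$. Add (11) over $j$. The left side telescopes, and the right side is bounded by the Cauchy–Schwarz inequality and Parseval's identity. We obtain

$$H(\Phi_K-4\Lambda RJ)\le\sum_{i=1}^Jh_i(\Phi_{K-J-i+1}-\Phi_{J-i})\le\pi K\Lambda R.$$

The choice $J=\lceil K/\ln^2K\rceil$ proves the upper bound.

For the converse, let $c_i=\binom{2i}{i}4^{-i}$ be the Taylor coefficients of $(1-t)^{-1/2}$, with $c_i=0$ for $i<0$. Define the vectors

$$p_l=(c_{i-l})_{i=0}^{K-1}\quad(0\le l\le K),\qquad s_j=(c_{j-1-i})_{i=0}^{K-1}\quad(1\le j\le K).$$

Then $s_j'p_l$ equals 1 if $l<j$, and 0 otherwise. Take $Y=\mathrm{Conv}\{p_0,\dots,p_K\}$, $y_0=p_0$, and $\phi(y)=\max_js_j'y$. We have $\min_Y\phi=0$, and we may take

$$\Lambda^2=R^2=\sum_{i<K}c_i^2\sim\frac{\ln K}\pi.$$

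Let the oracle return the cut with the smallest maximizing index. If $i$ is the largest index returned so far, then $p_i$ is an optimal master solution, and we choose it. On $\mathrm{Conv}\{p_0,\dots,p_i\}$, $i<K$, we have $\phi=1$, and the index returned is at most $i+1$. Hence $\phi=1$ at every point used in the first $K$ rounds. $\square$

We do not know whether a deterministic averaging method can attain a bound like (6) with polynomially many oracle calls.

## 3. Proof of Propositions 1 and 2

We use two probabilistic facts. The first is the $\epsilon$-net theorem [5, Theorem 2.1 and Appendix A2] for open halfspaces of $\Re^{d+1}$, whose Vapnik–Chervonenkis dimension is $d+2$. Let $P$ be a Borel probability measure on $\Re^{d+1}$, and draw $m$ independent points from $P$, with $m$ as in Section 1. With probability at least $1-\beta/K$, every open halfspace of $P$-measure greater than $\eta$ contains one of these points.

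The second fact concerns a standard Gaussian vector $\zeta$. For every Borel set $A$ and every fixed vector $\Delta$,

$$\Pr(\zeta+\Delta\in A)\le e^{-b^2/2}+e^{\,b\|\Delta\|+\|\Delta\|^2/2}\Pr(\zeta\in A). \tag{12}$$

Indeed, the event $\Delta'\zeta>b\|\Delta\|$ has probability at most $e^{-b^2/2}$. At the point $\zeta+\Delta$, the ratio of the translated density to the standard one is $\exp(\Delta'\zeta+\|\Delta\|^2/2)$. Outside that event, this ratio is at most the factor in (12).

Both propositions follow from the next lemma.

**Lemma 1.** *Apply the random averaging rule to a cut oracle satisfying (8), starting from $y_0\in Y$. Suppose that round $k$ ends with a vector $y_k\in Y$ and a scalar $u_k\ge-G$ such that*

$$a(z)'\hat y_k\le u_k\quad\text{for every average } z \text{ used in round }k. \tag{13}$$

*Put $u=\max_{k\le K}u_k$ and $B=\max_{k<K}\|\hat y_k\|$. With probability at least $1-\beta$, some average $z$ used in round $K$ satisfies*

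$$\phi(z)\le u+7KGB\,\rho_d^{\,K}. \tag{14}$$

**Proof:** For $1\le k<K$, let

$$A_k=\{\zeta\in\Re^k\mid a(z_k(\zeta))'\hat y_k>u_k\}.$$

Given the history before round $k$, the $m$ cuts of that round are independent and identically distributed. By (13), none of them lies in the open halfspace $\{a\mid a'\hat y_k>u_k\}$. The $\epsilon$-net theorem covers all halfspaces at once, so it applies although $y_k$ and $u_k$ depend on the sample. Thus, with probability at least $1-(K-1)\beta/K$,

$$\text{each of }A_1,\dots,A_{K-1}\text{ has Gaussian measure at most }\eta. \tag{15}$$

We fix a history of the first $K-1$ rounds for which (15) holds. This fixes $y_0,\dots,y_{K-1}$ and their weights.

We next express each weighted master solution in terms of the earlier ones, up to a bounded remainder. For $1\le k<K$, put

$$v_k=w_kM_k^{-1}\hat y_k,\qquad c_{kl}=w_l\hat y_l'v_k,\qquad c_k=(c_{k0},\dots,c_{k,k-1}).$$

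Since $M_k=I+\sum_{l<k}w_l^2\hat y_l\hat y_l'$, we have

$$w_k\hat y_k=v_k+\sum_{l<k}c_{kl}w_l\hat y_l,\qquad \|v_k\|^2+\|c_k\|^2=v_k'M_kv_k=\theta^2. \tag{16}$$

As $v_k\ne0$, it follows that $\|c_k\|<\theta\le1/3$.

Let $\zeta=(\zeta_0,\dots,\zeta_{K-1})$ be one of the vectors drawn in round $K$, and write $\zeta^k=(\zeta_0,\dots,\zeta_{k-1})$. Call $\zeta$ *good* if

$$|\zeta_l|\le b\quad(0\le l<K),\qquad\qquad \zeta^k+\xi_kc_k\notin A_k\quad(1\le k<K).$$

The first group of conditions fails with probability at most $2Ke^{-b^2/2}=1/4$.

For the second group, fix $k$ and condition on a value of $\zeta_k$ with $|\zeta_k|\le b$. Then $\zeta^k$ is still standard Gaussian, and $\Delta=\xi_kc_k$ is a fixed vector of norm at most $3b\theta$. By (12) and (15), the conditional probability that $\zeta^k+\Delta\in A_k$ is at most

$$\frac1{8K}+(8K)^{6\theta+9\theta^2}\eta=\frac1{4K}.$$

Hence $\zeta$ is good with probability at least $1/2$. The probability that round $K$ draws no good vector is at most $2^{-m}\le\beta/K$. It remains to prove (14) for $z=z_K(\zeta)$ when $\zeta$ is good.

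For such a vector, $\xi_l=2b+\zeta_l\in[b,3b]$. Define

$$F(s)=\sup_{y\in Y}a(y)'s,\qquad S_k=\sum_{l<k}\xi_lw_l\hat y_l .$$

By (8), $F$ is Lipschitz continuous on $\Re^{d+1}$ with constant $G$, and

$$F(t\hat y)=t\phi(y)=a(y)'(t\hat y),\qquad \forall\,y\in Y,\ t>0. \tag{17}$$

We claim that

$$F(S_{k+1})\le F(S_k)+\xi_kw_ku+2G\theta\xi_k,\qquad 0\le k<K. \tag{18}$$

For $k=0$ we have $S_0=0$ and $\|S_1\|=\theta\xi_0$. The claim then follows from $w_0\le\theta$ and $u\ge-G$.

For $k\ge1$, Eq. (16) gives

$$S_{k+1}=\tilde S+\xi_kv_k,\qquad\text{where }\ \tilde S=\sum_{l<k}(\xi_l+\xi_kc_{kl})\,w_l\hat y_l .$$

Every coefficient $\xi_l+\xi_kc_{kl}$ exceeds $b-3b\theta\ge0$. So the absolute values in (5) have no effect at the argument $\zeta^k+\xi_kc_k$, and $\tilde S$ is a positive multiple of $(1,\tilde z)$, where $\tilde z=z_k(\zeta^k+\xi_kc_k)$.

Let $\tilde a=a(\tilde z)$. By (17), $F(\tilde S)=\tilde a'\tilde S$. Since $\zeta$ is good, $\tilde a'\hat y_k\le u_k\le u$. Therefore

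$$\begin{aligned}F(S_{k+1})&\le\tilde a'\tilde S+G\xi_k\|v_k\|\\&=\tilde a'S_k+\xi_kw_k\,\tilde a'\hat y_k-\xi_k\,\tilde a'v_k+G\xi_k\|v_k\|\\&\le F(S_k)+\xi_kw_ku+2G\theta\xi_k,\end{aligned}$$

which proves (18).

Put $W=\sum_{l<K}w_l$ and $t=\sum_{l<K}\xi_lw_l$, so that $t\ge bW$ and $S_K=t\hat z$. Adding (18) over $k$ and using (17), we obtain $t\phi(z)\le tu+6b\theta KG$. Thus

$$\phi(z)-u\le\frac{6\theta KG}{W}. \tag{19}$$

Finally, we bound $W$ from below. By (4),

$$\det M_{k+1}=(1+w_k^2\hat y_k'M_k^{-1}\hat y_k)\det M_k=(1+\theta^2)\det M_k .$$

The largest eigenvalue of $M_K$ is therefore at least $(1+\theta^2)^{K/(d+1)}=\rho_d^{-2K}$. It is also at most $1+B^2W^2$. Since $\theta=w_0\|\hat y_0\|\le BW$, we get

$$\rho_d^{-2K}\le(1+\theta^{-2})B^2W^2 .$$

Substitution in (19) gives $\phi(z)-u\le6\sqrt{1+\theta^2}\,KGB\rho_d^{\,K}$, which implies (14). $\square$

**Proof of Proposition 1:** Take $Y=\{\mu\mid\mu\ge0\}$, $\phi=-q$, and $a(\mu)=-(f(x(\mu)),g(x(\mu)))$. Assumption 1 gives (8). The constraints of (3) give (13) with $u_k=-U_k$, and $u_k\ge-f(x_F)\ge-G$. The values $U_k$ are nonincreasing, so $u=-U_K$. Lemma 1 yields the last inequality in (6). The other two follow from the definitions of $q^*$ and $U_K$.

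In case (a), for $k\ge1$ we have

$$G-\sigma\mathbf 1'y_k\ge L(x_F,y_k)\ge U_k\ge q(0)\ge-G.$$

Thus $B\le1+2G/\sigma$, and the error term in (6) is at most $7K\kappa\rho_r^{\,K}$. This is at most $\epsilon$ for some $K=O(r\log(2r\kappa/\epsilon))$.

In case (b), put $D=(G+1)^{r+1}$. Each constraint of (3), together with its right-hand side, is an integer vector of norm at most $G+1$. By Cramer's rule and Hadamard's inequality, each coordinate of an extreme point is a ratio of integers of absolute value at most $D$. Hence $B\le\sqrt{r+1}\,D$.

The map $(f,g)$ takes finitely many values on $X$, so $q^*$ is itself the value of a master problem. It follows that either $U_K=q^*$ or $U_K-q^*\ge D^{-2}$. For some $K=O(r^2\log(G+1))$, the bound (6) excludes the second alternative. $\square$

**Proof of Proposition 2:** Apply Lemma 1 with $Y=X$, the function (7), and $u_k=0$. This gives the bound on $\Gamma$.

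Every feasible solution of (1) satisfies all the cuts, so $f(y_k)\le f^*$ for all $k$. By convexity, $f(z)\le f^*$. By (7), $g(z)\le-\Gamma g(x_F)$. As in the convex case of [3], convexity now gives $\bar x\in X$, $g(\bar x)\le0$, and

$$f(\bar x)\le\frac{f^*+\Gamma f(x_F)}{1+\Gamma},$$

which is the stated bound. $\square$

## Note

1. We count master problems and oracle calls. Real arithmetic, Gaussian sampling, and the solution of the master problems are taken to be exact.
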